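\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\p}{\partial}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcv}{\mathcal{V}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mci}{\mathcal{I}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mcq}{\mathcal{Q}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\aet}{\tilde{\alpha}_{n}}
\newcommand{\sumj}{\sum_{j=1}^{n}}

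\title[Optimal tail probabilities under unknown time scale]
{Optimal tail probabilities for scalar diffusions observed on an unknown time scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how small the tail probabilities of an estimator of the diffusion parameter can be when a scalar diffusion is observed $n$ times with an unknown stepsize $h$, where $nh/\log n\to\infty$ and $nh^{2}\to0$. The diffusion coefficient is smooth and uniformly elliptic, and the drift is linearly dissipative.
With $p$ diffusion parameters, every estimator makes a small fixed error with worst-case probability at least $\exp(-Cnh^{p/(p+1)})$.
For periodic log-linear coefficients of finite vanishing order, with a stationary start or with a fixed start and $\liminf nh^{3/2}>0$, we find the exact local minimax exponent for all errors $\ep$ with $n^{-1/2}\ll\ep\ll1$. The stepwise estimator of Eguchi and Masuda attains it.
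The exponent is given by the lowest eigenvalue of a Schr\"odinger operator, minimized over the time scale, and it leaves the Gaussian regime at $\ep\asymp\sqrt{h}$.
In their simulation model, the normalized error has a bounded stretched exponential moment of order $14/15$, and no estimator achieves a higher order locally uniformly. Order $1$ is attainable there when $h$ is known.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a scalar ergodic diffusion
\[
dX_{t}=\sqrt{\tau}\,a(X_{t},\al)dw_{t}+\tau b(X_{t},\al,\beta)dt,\qquad \al\in\Theta\subset\R^{p},
\]
recorded at $n+1$ equidistant instants whose spacing $h_{0}$ is not known. The law of the record depends on $\tau$ and $h_{0}$ only through $h=\tau h_{0}$. We therefore set $\tau=1$ and call $h=h_{n}$ the stepsize. Throughout,
\begin{equation}\label{design}
T:=nh,\qquad T/\log n\to\infty,\qquad nh^{2}\to0 .
\end{equation}
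Our question is how rarely an estimator of $\al$ can make a large error when it is not told $h$.

Eguchi and Masuda \cite{EM} estimate $\al$ by profiling $h$ out of the Gaussian quasi-likelihood. Their estimator $\aet$ is asymptotically normal at rate $\sqrt{n}$, and ignorance of $h$ only removes a term of rank one from the information matrix. They expect the estimator to be efficient, but do not have a lower bound. When $T$ grows at least like a power of $n$, they also use the polynomial type large deviation inequality of Yoshida \cite{Yos}, which gives
\begin{equation}\label{pldi}
\pr\big(\sqrt{n}|\aet-\al_{0}|\ge r\big)\le C_{L}r^{-L},\qquad L>0,
\end{equation}
and hence convergence of all polynomial moments.

The classical theory of large deviation efficiency \cite{Bah,PS} suggests that the right-hand side of \eqref{pldi} should really be $e^{-cr^{2}}$, up to $r\asymp\sqrt{n}$. So do the known results for the realized variance under deterministic volatility \cite{DGW}. Moderate deviations of drift estimators are treated in \cite{GL,GS}, and non-asymptotic tests for diffusion coefficients in \cite{MRS}. The work closest to the mechanism found below is that of Uchida and Yoshida \cite{UY}. On a fixed time interval with known stepsize, they show under finite-order nondegeneracy conditions that the random separation between volatility parameters is small only with superpolynomially small probability. We are not aware of earlier work that identifies the optimal tail for a state-dependent diffusion coefficient.

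\medskip

The aim of this paper is to determine how far \eqref{pldi} can be improved. The Gaussian guess is wrong for $r\gg\sqrt{T}$. Put
\begin{equation}\label{Psi}
\Psi_{k}(r):=\min\big\{r^{2},\,(T^{k}r^{2})^{1/(k+1)}\big\}.
\end{equation}
\begin{itemize}
\item In every scalar model satisfying the smoothness and stability conditions of Assumption \ref{A1}, the worst-case tail of every estimator is at least $e^{-C\Psi_{p}(r)}$, for $r$ up to a small multiple of $\sqrt n$ (Theorem \ref{thm:gen}).
\item For the periodic log-linear models of Assumption \ref{A2}, the local minimax tail is
\[
\exp\big\{-(1+o(1))\,T\Lambda(r/\sqrt{T})\big\},\qquad 1\ll r\ll\sqrt{n},
\]
where $\Lambda$ is a principal eigenvalue minimized over the time scale. The stepwise estimator of \cite{EM} attains this tail (Theorem \ref{thm:main}). For $\al$ in these models, this proves the expected efficiency in the sense of deviation probabilities.
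\item In the same models $T\Lambda(r/\sqrt T)\asymp\Psi_{m}(r)$, where $m\ge p$ is the highest order of contact between two log-variances of the model, up to an additive constant. This determines the exact order of exponential integrability (Theorem \ref{thm:ldi}).
\end{itemize}
Assumption \ref{A2} covers the model simulated in \cite[Section 4]{EM}. There the best probability of a small fixed error is $\exp(-n^{7/15})$, up to a constant in the exponent, whereas $\exp(-cn^{1/2})$ is attainable if $h$ is known. Thus the unknown time scale can cost a power of $n$ in the tail, although it costs only a constant in the central limit theorem.

The dominant source of error is a path that stays close to a point where the ratio of two candidate variances is almost constant. Along such a path, a change of $\al$ looks like a change of $h$. The proofs combine Chernoff's two-point argument \cite{Che}, the Donsker--Varadhan change of drift \cite{DV}, and semiclassical localization \cite{Sim}. To obtain the exact constant in the upper bound, we read the exponential tilt of the quasi-score as a state-dependent change of the sampling times.

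\medskip

Section \ref{sec:main} contains the assumptions and the results, and Section \ref{sec:ex} the examples. The proofs are in Section \ref{sec:proofs}, apart from the eigenvalue asymptotics, which are derived in Appendix \ref{app}.

We write $t_{j}=jh$, $\Delta_{j}X=X_{t_{j}}-X_{t_{j-1}}$ and $f_{j-1}=f(X_{t_{j-1}})$. The norm $|\cdot|$ is Euclidean. The letters $C$ and $c_{0}$ denote positive constants that may change from line to line and do not depend on $n$ or $r$.

\section{Tail probabilities under unknown time scale}\label{sec:main}

\subsection{Setup}

Let $\Theta\subset\R^{p}$ be a bounded convex domain containing $\al_{0}$. We fix $\beta$ and drop it from the notation. The lower bounds thus hold even when $\beta$ is known, while the estimator in the upper bounds does not use the drift. Let $\pr_{\al,h'}$ be the law of $(X_{jh'})_{j=0}^{n}$ under $\al$, and put $S=a^{2}$.

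\begin{ass}[Smoothness and stability]\label{A1}\leavevmode
\begin{itemize}
\item[(i)] We have $a>0$. For all $k\ge0$ and $i\in\{0,1\}$, the function $\p_{x}^{k}\p_{\al}^{i}\log S$ is continuous and bounded on $\R\times\overline{\Theta}$.
\item[(ii)] For $k\le2$ and $i\le1$, the function $\p_{x}^{k}\p_{\al}^{i}b$ is continuous and bounded in norm by $C(1+|x|)$. Moreover, $\p_{x}b$ is bounded and $xb(x,\al)\le C-c_{0}x^{2}$.
\item[(iii)] Either $X$ is stationary under each $\al$, or $X_{0}=x_{0}$ is a fixed point.
\end{itemize}
\end{ass}

The stepwise estimator of \cite[Section 2.3]{EM} is
\[
\aet\in\mathop{\rm argmin}_{\al\in\overline{\Theta}}\bigg\{\sumj\log S_{j-1}(\al)+n\log\sumj\frac{(\Delta_{j}X)^{2}}{S_{j-1}(\al)}\bigg\},
\qquad
\tilde{h}=\frac1n\sumj\frac{(\Delta_{j}X)^{2}}{S_{j-1}(\aet)} .
\]
Equivalently, $(\aet,\tilde h)$ maximizes
\begin{equation}\label{gql}
(\al,h')\mapsto-\frac12\sumj\bigg\{\log\big(h'S_{j-1}(\al)\big)+\frac{(\Delta_{j}X)^{2}}{h'S_{j-1}(\al)}\bigg\}.
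\end{equation}
We compare it with the local minimax tail
\[
\mcr_{n}(r;K):=\inf_{\hat\al_{n}}\ \sup_{(\al,h')\in N_{n}(Kr/\sqrt n)}\pr_{\al,h'}\big(\sqrt n|\hat\al_{n}-\al|\ge r\big).
\]
Here $N_{n}(s):=\{(\al,h'):\al\in\Theta,\ |\al-\al_{0}|+|\log(h'/h)|\le s\}$, and the infimum is over all estimators. These may depend on $r$, $\al_{0}$ and $h$.

\subsection{Lower bound for general coefficients}

\begin{thm}\label{thm:gen}
Under \eqref{design} and Assumption \ref{A1}, there are positive constants $C,K,r_{0},\ep_{0}$ such that, for all large $n$,
\[
\mcr_{n}(r;K)\ge\exp\{-C\Psi_{p}(r)\},\qquad r_{0}\le r\le\ep_{0}\sqrt n .
\]
\end{thm}

Taking $r=\ep\sqrt n$, we see that every estimator makes an error of fixed size $\ep\le\ep_{0}$ with worst-case probability at least $\exp(-Cnh^{p/(p+1)})$. This is never exponentially small in $n$.

\subsection{Exact exponent}

For a smooth function $\phi$, the order of $\phi$ at $x$ is the least $k\ge0$ with $\phi^{(k)}(x)\neq0$, or $\infty$ if there is none.

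\begin{ass}[Log-linear coefficient]\label{A2}\leavevmode
\begin{itemize}
\item[(i)] $S(x,\al)=\exp\{g_{0}(x)+\al\cdot g(x)\}$, where $g_{0}$ and $g=(g_{1},\dots,g_{p})$ are smooth and have a common period.
\item[(ii)] The supremum $m$ of the order of $u\cdot g-c$ at $x$, taken over $u\ne0$, $c\in\R$ and $x\in\R$, is finite.
\item[(iii)] If $X_{0}$ is fixed, then $\liminf nh^{3/2}>0$.
\end{itemize}
\end{ass}

By compactness, (ii) holds if $g$ is analytic and $1,g_{1},\dots,g_{p}$ are linearly independent. Condition (iii) makes the cost of travelling from $x_{0}$ to the least informative point negligible. It is used only in the lower bounds.

Let $\pi$ be the invariant law under $\al_{0}$. For a bounded function $V$ and $\mu>0$, define
\begin{align}
\lambda(V)&:=\inf\bigg\{\int\Big(\frac12S(\cdot,\al_{0})f'^{2}+Vf^{2}\Big)d\pi\ :\ f\in C_{c}^{\infty},\ \int f^{2}d\pi=1\bigg\},\notag\\
\Lambda(\mu)&:=\inf_{|u|=1}\ \inf_{c\in\R}\ \lambda\Big(\frac{\mu^{2}}{4}(u\cdot g-c)^{2}\Big).\label{Lambda}
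\end{align}
The infimum over $c$ represents the unknown time scale. It may be restricted to $|c|\le g^{*}:=\sup|g|$.

The behavior of $\Lambda$ at infinity involves the following quantities.
\begin{itemize}
\item $\mcv$ is the linear span of $1,g_{1},\dots,g_{p}$, and $\mck(x)$ is the set of orders at $x$ of its nonzero elements. This set has $p+1$ elements, so $m\ge p$.
\item If $m\in\mck(x)$, the function $u\cdot g-c$ with $|u|=1$ and order $m$ at $x$ is unique up to sign. We then put $A(x):=|u\cdot g^{(m)}(x)|/m!$.
\item $\nu(\mck)$ is the infimum of the lowest eigenvalue of $-\p_{y}^{2}+P(y)^{2}$ on $L^{2}(\R)$, over monic polynomials $P$ of degree $m$ in the span of $\{y^{k}:k\in\mck\}$.
\end{itemize}

\begin{prop}\label{prop:Lambda}
Under Assumptions \ref{A1} and \ref{A2}, the function $\Lambda$ is positive, continuous and strictly increasing. With $\Gamma:=\frac12\mathrm{Cov}_{\pi}(g)$,
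\[
\Lambda(\mu)\sim\tfrac12\lambda_{\min}(\Gamma)\,\mu^{2}\quad(\mu\to0),\qquad
\Lambda(\mu)\sim C_{*}\,\mu^{2/(m+1)}\quad(\mu\to\infty),
\]
where
\begin{equation}\label{Cstar}
C_{*}:=\inf_{x:\,m\in\mck(x)}\nu(\mck(x))\Big(\frac{S(x,\al_{0})}{2}\Big)^{\frac{m}{m+1}}\Big(\frac{A(x)}{2}\Big)^{\frac{2}{m+1}}\in(0,\infty).
\end{equation}
\end{prop}

We can now state the main result.

\begin{thm}\label{thm:main}
Suppose that \eqref{design} and Assumptions \ref{A1} and \ref{A2} hold. Let $r_{n}\to\infty$ with $r_{n}=o(\sqrt n)$, and put $I_{n}:=T\Lambda(r_{n}/\sqrt T)$. Then, for every $K\ge1+2g^{*}$,
\begin{equation}\label{main1}
\log\mcr_{n}(r_{n};K)=-(1+o(1))I_{n}.
\end{equation}
Moreover, uniformly in $(\al,h')\in N_{n}(Kr_{n}/\sqrt n)$,
\begin{equation}\label{main2}
\log\pr_{\al,h'}\big(\sqrt n|\aet-\al|\ge r_{n}\big)=-(1+o(1))I_{n}.
\end{equation}
\end{thm}

\begin{rem}
The matrix $\Gamma$ is the information matrix $\tilde\Gamma_{1,0}$ of \cite{EM}. For $r_{n}\ll\sqrt T$ we have $I_{n}\sim\lambda_{\min}(\Gamma)r_{n}^{2}/2$, the tail exponent of their limit law. For $r_{n}\gg\sqrt T$ we have
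\[
I_{n}\sim C_{*}(T^{m}r_{n}^{2})^{1/(m+1)}=o(r_{n}^{2}),
\]
which involves neither the drift nor the invariant law. One estimator, with no tuning parameter, is optimal in both zones and in the transition between them.\qed
\end{rem}

\subsection{Exponential type large deviation inequality}

The next theorem is the sharp form of \eqref{pldi}. For comparison, let $\al_{n}^{\circ}$ maximize \eqref{gql} over $\al\in\overline\Theta$ with $h'$ equal to the true stepsize. Let $m^{\circ}\le m$ be the largest order of $u\cdot g$, $u\ne0$, at a point.

\begin{thm}\label{thm:ldi}
Suppose that \eqref{design} and Assumptions \ref{A1} and \ref{A2} hold, and let $K\ge1+2g^{*}$.
\begin{enumerate}
\item For all large $n$ and all $r>0$,
\[
\pr_{\al_{0},h}\big(\sqrt n|\aet-\al_{0}|\ge r\big)\le Ce^{-c_{0}\Psi_{m}(r)}.
\]
There are $r_{0},\ep_{0}>0$ such that both this probability and $\mcr_{n}(r;K)$ are at least $e^{-C\Psi_{m}(r)}$ for all large $n$ and $r_{0}\le r\le\ep_{0}\sqrt n$.
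\item Let $h\asymp n^{-\kappa}$ with $\kappa\in(1/2,1)$, and put $\gamma:=2-2\kappa m/(m+1)$. Then
\[
\E_{\al_{0},h}\exp\big\{t|\sqrt n(\aet-\al_{0})|^{\gamma}\big\}
\]
is bounded in $n$ for small $t>0$ and tends to infinity for large $t$. For every $s>0$ there is $t>0$ such that every sequence of estimators satisfies
\[
\sup_{(\al,h')\in N_{n}(s)}\E_{\al,h'}\exp\big\{t|\sqrt n(\hat\al_{n}-\al)|^{\gamma}\big\}\to\infty .
\]
\item The upper bound in (1) and the boundedness in (2) hold for $\al_{n}^{\circ}$ with $m^{\circ}$ in place of $m$.
\end{enumerate}
\end{thm}

\begin{rem}
For $r\asymp\sqrt n$ we obtain the order of the exponent, but not its constant. The lower bounds for $\mcr_{n}$ apply also to the joint estimator of \cite[Section 2.2]{EM}. Our upper bounds under unknown $h$ concern only the stepwise estimator, and we do not treat the estimation of $\beta$.\qed
\end{rem}

\section{Examples}\label{sec:ex}

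\subsection{One parameter}

Let $p=1$, and suppose that the critical points of $g$ are nondegenerate. Then $m=2$, and $\mck(x)=\{0,2\}$ at each critical point. By scaling, $\nu(\{0,2\})=2^{2/3}\nu_{\rm M}$, where $\nu_{\rm M}\approx0.57$ is the minimum over $\xi$ of the lowest eigenvalue of Montgomery's operator $-\p_{y}^{2}+(y^{2}/2-\xi)^{2}$ \cite{Mon,Hel}. For errors $\ep$ with $\sqrt h\ll\ep\ll1$, Theorem \ref{thm:main} becomes
\[
-\log\pr_{\al_{0},h}(|\aet-\al_{0}|\ge\ep)\ \sim\ \nu_{\rm M}\,n\,\Big(\frac{h\ep}{4}\min_{g'(x)=0}S(x,\al_{0})|g''(x)|\Big)^{2/3}.
\]
If $g$ has no zero, as for $g(x)=2+\cos x$, then $m^{\circ}=0$. With known $h$, the probability of such an error is then at most $Ce^{-c_{0}n\ep^{2}}$.

Montgomery's constant comes from the theory of vanishing magnetic fields, and the connection is direct. Let $\mathcal{A}$ be the generator of $X$. A Fourier transform in an auxiliary variable $s$ shows that $\Lambda(\mu)$ is the bottom of the spectrum of $-\mathcal{A}+(i\p_{s}+\mu g(x)/2)^{2}$. The unknown time scale acts as a gauge freedom, and only the field $g'$ matters.

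\subsection{Trigonometric polynomials}

Let $g=(\cos kx,\sin kx)_{1\le k\le p/2}$ with $p$ even. A nonzero element of $\mcv$ has at most $p$ zeros per period, counted with multiplicity, so $m=p$. Hence the index $p$ in Theorem \ref{thm:gen} cannot be raised when $p$ is even.

\subsection{The simulation model of Eguchi and Masuda}

In \cite[Section 4]{EM},
\[
g_{0}=0,\quad g(x)=(\cos x,\ \sin x,\ \cos x\sin x),\quad \al_{0}=(0,2,-1),\quad b(x)=-x,\quad X_{0}=1,\quad h=n^{-2/3}.
\]
For $\phi=u\cdot g-c$ we have $\phi'''+\phi'=-3u_{3}\cos2x$. If $u_{3}=0$ and $u\neq0$, the order of $\phi$ is at most $2$. Therefore the order is always at most $4$, and order $4$ is possible only at the points $x_{k}=\pi/4+k\pi/2$.

With $y=x-x_{k}$, the space $\mcv$ has the basis
\[
1,\qquad\sin y,\qquad1-\cos y,\qquad(1-\cos y)^{2}=\tfrac32-2\cos y+\tfrac12\cos2y .
\]
So $m=4$, $\mck(x_{k})=\{0,1,2,4\}$ and $A(x_{k})=1/(4\sqrt5)$. Since $nh^{3/2}=1$, all our assumptions hold. The minimum in \eqref{Cstar} is attained at $5\pi/4$, and
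\[
C_{*}=320^{-1/5}\Big(\tfrac12e^{-\sqrt2-1/2}\Big)^{4/5}\nu(\{0,1,2,4\}).
\]
When $c=0$ we have $\phi''+\phi=-\frac32u_{3}\sin2x$, which bounds the order by $3$. The function $\sin x(1-\cos x)$ attains this bound, so $m^{\circ}=3$.

Theorem \ref{thm:ldi} now gives the exponent $n^{7/15}$ for small fixed errors, and $\gamma=14/15$. In particular, for every $t>0$ and every estimator, $\E\exp(t\sqrt n|\hat\al_{n}-\al|)$ is unbounded over each neighborhood $N_{n}(s)$. For the known-stepsize estimator $\al_{n}^{\circ}$, the same expectation under $\pr_{\al_{0},h}$ stays bounded when $t$ is small.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

Until Section \ref{sec:pfldi}, $r=r_{n}$ is a sequence with $r\to\infty$ and $r=o(\sqrt n)$. We put
\[
\ep:=r/\sqrt n\to0,\qquad \mu:=r/\sqrt T=\ep/\sqrt h .
\]
Since $nh^{2}\to0$, we have $h=o(\ep)$, and so $\ep T=o(r^{2})$.

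The law $\pr_{\al,\tau h}$ is that of the diffusion with coefficients $(\sqrt\tau a(\cdot,\al),\tau b(\cdot,\al))$, sampled with step $h$. We call these coefficients the \emph{pair} with parameter $(\al,\tau)$. All pairs below have parameters tending to $(\al_{0},1)$. We denote a reference pair simply by $(a,b)$, and $\pr,\E,\pi,\lambda$ refer to it. The function $\Lambda$ is always the one in \eqref{Lambda}.

Define $D=a\p_{x}$ and
\[
F(x)=\int_{0}^{x}\frac{dy}{a(y)},\qquad \ell=\frac ba-\frac{a'}2,\qquad H(x)=\int_{0}^{x}\frac{\ell}{a}\,dy,\qquad U=\frac{\ell^{2}+D\ell}{2}.
\]
Put $\Xi(x,z)=F^{-1}(F(x)+z)$. By Assumption \ref{A1}, there is a constant $C_{0}$ such that
\begin{equation}\label{UH}
U+C_{0}\ge c_{0}(1+x^{2}),\qquad |U|+|U'|+|H|\le C(1+x^{2}),\qquad H\le C-c_{0}x^{2}.
\end{equation}
The process $B=F(X)$ satisfies $dB=\ell(X)dt+dw$, and $\pi(dx)$ is proportional to $e^{2H}dx/a$. We write
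\[
Z_{j}=\Delta_{j}B/\sqrt h,\qquad \omega_{j}=\sup_{t_{j-1}\le t\le t_{j}}|B_{t}-B_{t_{j-1}}|.
\]

Let $\pr^{0}_{x}$ be the law under which $B$ is a Wiener process started at $F(x)$. By Girsanov's theorem and It\^o's formula, the law of $X$ started at $x$ has density
\begin{equation}\label{girs}
\exp\Big\{H(X_{T})-H(x)-\int_{0}^{T}U(X_{t})dt\Big\}
\end{equation}
with respect to $\pr^{0}_{x}$ on $[0,T]$. We have $\E e^{-H(X_{0})}\le C$, both for the stationary start and for starting points in a bounded set. In either case, every nonnegative path functional $\mathcal{G}$ satisfies
\begin{equation}\label{dom}
\E\,\mathcal{G}\le C\sup_{x}\E^{0}_{x}\Big[\mathcal{G}\,e^{-\int_{0}^{T}U(X_{t})dt}\Big].
\end{equation}

For a continuous function $W$ bounded below, set
\[
\fq_{W}(f)=\int\Big(\frac12(Df)^{2}+Wf^{2}\Big)\frac{dx}{a},\qquad
\mathsf{e}(W)=\inf\Big\{\fq_{W}(f):\int f^{2}\frac{dx}a=1\Big\}.
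\]
The substitution $f\mapsto e^{H}f$ gives $\lambda(V)=\mathsf{e}(U+V)$. We use four facts about these forms.

\smallskip
(a) If $W\ge0$, $1\le t\le T$ and $T\mathsf{e}(W)\le n$, then
\begin{equation}\label{FK}
\sup_{x}\E^{0}_{x}e^{-\int_{0}^{t}W(X_{s})ds}\le C\sqrt n\,e^{-(t-1)\mathsf{e}(W)}.
\end{equation}
Indeed, the event $|B_{t}-B_{0}|>n$ has probability at most $2e^{-n}$. On its complement, drop the potential on $[0,1]$ and use the $L^{2}$ norm $e^{-(t-1)\mathsf{e}(W)}$ of the Feynman--Kac semigroup. The density of $B_{1}$ and the indicator of the terminal interval have $L^{2}$ norms at most $1$ and $\sqrt{2n}$.

\smallskip
(b) By \eqref{UH}, $\fq_{U}$ has discrete spectrum. Its lowest eigenvalue $0$ is simple, with eigenfunction $e^{H}$. Replacing the reference pair by the true one changes $a$ by a factor $1+o(1)$ and $U$ by $o(1)(1+x^{2})$. It therefore changes the norm and the forms $\fq_{U+C_{0}+V}$ by factors $1+o(1)$, uniformly in $V\ge0$. In particular, the spectral gap is bounded below.

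\smallskip
(c) If a unit vector $f$ has a component of norm $s$ orthogonal to $e^{H}$, then $\fq_{U+V}(f)\ge\pi(V)+c_{0}s^{2}-4s\|V\|_{\infty}$. Hence every bounded $V$ satisfies
\begin{equation}\label{pert}
\pi(V)-C\|V\|_{\infty}^{2}\le\lambda(V)\le\pi(V).
\end{equation}

\smallskip
(d) For a smooth partition $\sum_{i}\chi_{i}^{2}=1$, expanding the squares gives the localization formula (see \cite{Sim})
\begin{equation}\label{IMS}
\fq_{W}(f)=\sum_{i}\fq_{W}(\chi_{i}f)-\frac12\int\sum_{i}(D\chi_{i})^{2}f^{2}\frac{dx}a .
\end{equation}

\begin{lem}\label{lem:lln}
Let $X$ be stationary or start in a fixed bounded set. For each $\eta>0$ there is $c_{\eta}>0$ such that, for large $n$,
\[
\pr\Big(h\sumj X_{t_{j-1}}^{2}>CT\Big)+\pr\Big(\Big|\frac1n\sumj G_{j-1}-\pi(G)\Big|>\eta\Big)\le e^{-c_{\eta}T}
\]
for all $G$ whose supremum norm and Lipschitz constant are at most $1$.
\end{lem}

\begin{proof}
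Under $\pr^{0}_{x}$, the variables $\omega_{j}^{2}/h$ are i.i.d.\ and have an exponential moment. By \eqref{dom}, $n^{-1}\sum_{j}\omega_{j}^{2}\le Ch$ outside an event of $\pr$-probability at most $e^{-n/2}$. We may therefore replace both sums by time integrals.

The first bound follows from \eqref{dom} and \eqref{UH}. For the second, \eqref{dom}, \eqref{FK} and \eqref{pert} give
\[
\E\exp\Big\{s\int_{0}^{T}(G(X_{t})-\pi(G))dt\Big\}\le C\sqrt n\,e^{Cs^{2}T},\qquad|s|\le1 .
\]
Take $|s|$ to be a small multiple of $\eta$, apply Markov's inequality, and use $\log n=o(T)$.
\end{proof}

\subsection{Two-point lower bounds}

Consider two pairs $(a_{\pm},b_{\pm})$ whose parameters are within $O(\ep)$ of those of the reference pair. Put
\[
\phi_{\pm}=\log(a_{\pm}^{2}/a^{2}),\qquad V=\max(\phi_{+}^{2},\phi_{-}^{2})/(4h).
\]
Let $\rho$ be the total mass of the minimum of the two laws of the sample. Let $\rho_{x}$ be the same quantity when both processes start at $x$. If two events cover the sample space, then the probability of the first under $+$ and that of the second under $-$ add up to at least $\rho$.

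\begin{lem}\label{lem:lik}
Let $\mathsf{p}$ and $\mathsf{p}_{+}$ be the transition densities over time $h$ of the reference pair and of $(a_{+},b_{+})$. With $\phi=\phi_{+}$ and $Z=(F(y)-F(x))/\sqrt h$,
\[
\log\frac{\mathsf{p}_{+}}{\mathsf{p}}(x,y)=\frac12\big\{(1-e^{-\phi(x)})Z^{2}-\phi(x)\big\}+\sqrt h\,k(x)Z^{3}+G(y)-G(x)+O(\ep h)\big(1+Z^{4}+|x|^{3}+|y|^{3}\big),
\]
where $|k|\le C\ep$ and $|G(x)|\le C\ep(1+x^{2})$. The same holds for $(a_{-},b_{-})$.
\end{lem}

\begin{proof}
Put $z=\sqrt hZ$. Conditioning \eqref{girs} on the endpoint gives, as in \cite{DF},
\[
\mathsf{p}(x,y)=\frac{e^{-z^{2}/(2h)+H(y)-H(x)}}{a(y)\sqrt{2\pi h}}\,\E e^{-J},\qquad
J=h\int_{0}^{1}U\big(\Xi(x,sz+\sqrt h\,\mathsf{b}_{s})\big)ds,
\]
where $\mathsf{b}$ is a standard Brownian bridge. Mark the corresponding quantities for $(a_{+},b_{+})$ by $+$. Since
\[
z_{+}=z\int_{0}^{1}e^{-\phi(\Xi(x,sz))/2}ds,
\]
Taylor's formula gives $z_{+}^{2}=e^{-\phi(x)}z^{2}-2k(x)z^{3}+O(\ep z^{4})$ with $|k|\le C\ep$. Taking $G=H_{+}-H-\phi/2$ then accounts for everything except the bridge expectations.

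We have $|z_{+}-z|\le C\ep|z|$ and $|\Xi_{+}(x,z'')-\Xi(x,z')|\le C(|z''-z'|+\ep|z'|)$. Together with \eqref{UH} and $|U_{+}-U|\le C\ep(1+x^{2})$, these give
\[
|J_{+}-J|\le C\ep h(1+|x|+|y|+\|\mathsf{b}\|_{\infty})^{3}.
\]
Let $\tilde\E$ be the expectation with weight $e^{-J}/\E e^{-J}$. This weight is at most $e^{C(1+x^{2}+y^{2})}$, by \eqref{UH} and Jensen's inequality. Since $\|\mathsf{b}\|_{\infty}$ has Gaussian tails, $\tilde\E\|\mathsf{b}\|_{\infty}^{3}\le C(1+|x|+|y|)^{3}$. Hence
\[
\log\E e^{-J_{+}}-\log\E e^{-J}\ge-\tilde\E|J_{+}-J|\ge-C\ep h(1+|x|+|y|)^{3}.
\]
Exchanging the two pairs gives the reverse bound.
\end{proof}

\begin{lem}\label{lem:ctrl}
Let $\Q$ be a law under which $X_{0}=x$ and $dB=v_{t}dt+d\tilde w$, where $\tilde w$ is a Wiener process and $v_{t}=v(t,X_{t})$ has at most linear growth in $X_{t}$. Suppose that $\sup_{t}\E_{\Q}(|X_{t}|^{3}+h^{2}v_{t}^{4})\le C$, and put
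\[
\mci=\E_{\Q}\int_{0}^{T}v_{t}^{2}dt,\qquad
\mcd=\E_{\Q}\sumj\int_{t_{j-1}}^{t_{j}}(v_{t}-v_{t_{j-1}})^{2}dt,\qquad
\mcq=h\,\E_{\Q}\sumj V_{j-1}.
\]
Then
\[
-\log\rho_{x}\le\frac12\E_{\Q}\int_{0}^{T}(v_{t}-\ell(X_{t}))^{2}dt+\mcq+C\Big\{\ep(T+\mci+\mcd+\mcq)+\sqrt{\mcq(1+\mcd)}\Big\}.
\]
\end{lem}

\begin{proof}
Let $L_{\pm}$ be the likelihood ratios of the sample with respect to the reference pair, so that $\rho_{x}=\E_{x}\min(L_{+},L_{-})$. The first term in the asserted bound is the relative entropy of $\Q$ with respect to the reference law. By Jensen's inequality, $-\log\rho_{x}$ is at most this entropy plus $\E_{\Q}\max_{\pm}(-\log L_{\pm})$. It is thus enough to bound $\E_{\Q}|\log L+\frac14\sum_{j}\phi_{j-1}^{2}|$ by the last term, for each sign.

Write
\[
\tfrac12\{(1-e^{-\phi})Z^{2}-\phi\}=\tfrac12(1-e^{-\phi})(Z^{2}-1)-\tfrac14\phi^{2}(1+O(\ep)).
\]
Decompose $Z_{j}=\xi_{j}+\zeta_{j}$, where $\xi_{j}=\Delta_{j}\tilde w/\sqrt h$, and put $\zeta_{j}'=\zeta_{j}-\sqrt h\,v_{t_{j-1}}$. Then
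\[
\E_{\Q}\sum_{j}\zeta_{j}^{2}\le\mci,\qquad \E_{\Q}\sum_{j}\zeta_{j}'^{2}\le\mcd,\qquad \E_{\Q}\zeta_{j}^{4}\le C,
\]
and
\[
Z_{j}^{2}-1=(\xi_{j}^{2}-1)+2\sqrt h\,v_{t_{j-1}}\xi_{j}+2\xi_{j}\zeta_{j}'+\zeta_{j}^{2}.
\]
Multiply this identity by $1-e^{-\phi_{j-1}}$ and sum over $j$. The first two sums are martingales, with $L^{1}$ norms at most $C\sqrt\mcq$ and $C\ep\sqrt{\mci+\mcd}$. The third has $L^{1}$ norm at most $C\sqrt{\mcq\mcd}$, by the Cauchy--Schwarz inequality. The fourth has $L^{1}$ norm at most $C\ep\mci$.

For the cubic term of Lemma \ref{lem:lik}, the martingale $\sqrt h\sum_{j}k_{j-1}\xi_{j}^{3}$ contributes $O(\ep\sqrt T)$. The rest of that term contributes $O(\ep(\mci+T))$, because
\[
\sqrt h|Z_{j}^{3}-\xi_{j}^{3}|\le C\{\zeta_{j}^{2}+h(\xi_{j}^{4}+\zeta_{j}^{4})\}.
\]
Finally, the terms with $G$ telescope to $O(\ep)$, and the remainders contribute $O(\ep T)$.
\end{proof}

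Call $f$ \emph{admissible} if it is smooth and positive, satisfies $\int f^{2}dy=1$, and is proportional to $1/\cosh y$ outside a compact set. Admissible functions suffice to compute the infimum of $\int(\frac12f'^{2}+Wf^{2})dy$ over unit vectors, when $W$ is bounded below and of polynomial growth. To see this, replace $f\in C_{c}^{\infty}$ by $(f^{2}+s^{2}/\cosh^{2})^{1/2}$, normalize, and let $s\to0$.

For a fixed point $x_{*}$ and a width $\del=\del_{n}\in(0,1]$, define
\[
f_{\del}(x)=\del^{-1/2}f\big((F(x)-F(x_{*}))/\del\big).
\]

\begin{lem}\label{lem:low}\leavevmode
\begin{enumerate}
\item We have $-\log\rho\le T\pi(V)+o(r^{2})$.
\item Let $f$ be admissible, and suppose that $h=o(\del^{2})$ and $\del^{2}V(\Xi(x_{*},\del y))\le C(1+|y|)^{C}$. If $X_{0}$ is fixed and $x_{0}\ne x_{*}$, suppose also that $1\le\mu\del^{2}=o(T)$. Then
\[
-\log\rho\le T\fq_{U+V}(f_{\del})+o(T/\del^{2}).
\]
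\end{enumerate}
\end{lem}

\begin{proof}
The stationary densities are bounded below on compact sets. In the stationary case we therefore have
\[
\rho\ge c_{0}\del\inf\{\rho_{x}:|F(x)-F(x_{*})|\le\del\}.
\]
The prefactor is negligible in (2), and also in (1), where we take $\del=1$. It remains to bound $\rho_{x}$.

(1) Apply Lemma \ref{lem:ctrl} with $v_{t}=\ell(X_{t})$. Dissipativity bounds all moments of $X_{t}$ uniformly in $t$, so $\mci\le CT$ and $\mcd\le CTh\to0$. Lemma \ref{lem:lln} gives $\mcq=T\pi(V)+o(r^{2})=O(r^{2})$. Since $\ep T=o(r^{2})$, the assertion follows.

(2) First suppose that $|F(x)-F(x_{*})|\le\del$, and take $v=Df_{\del}/f_{\del}$. Under $\Q$, the process $\mathsf{y}_{t}=(B_{\del^{2}t}-F(x_{*}))/\del$ is the diffusion with unit variance, drift $f'/f$ and invariant density $f^{2}$. Its generator does not depend on $n$, and it maps $\cosh$ to a function bounded by $C-\frac14\cosh$. By \cite[Theorem 6.1]{MT},
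\begin{equation}\label{erg}
\Big|\E_{\Q}G(\mathsf{y}_{t})-\int Gf^{2}dy\Big|\le Ce^{-c_{0}t}\,\E_{\Q}\cosh(\mathsf{y}_{0})\,\sup\frac{|G|}{\cosh}.
\end{equation}
An integration by parts gives $\frac12\int(v-\ell)^{2}f_{\del}^{2}\,dx/a=\fq_{U}(f_{\del})$. By \eqref{erg}, the first two terms in Lemma \ref{lem:ctrl} thus add up to $T\fq_{U+V}(f_{\del})+O(1)$.

We also have $|v|\le C/\del$ and $|v'|\le C/\del^{2}$. Hence $\mci+\mcq\le CT/\del^{2}$ and $\mcd\le CTh/\del^{4}=o(T/\del^{2})$. The last term in Lemma \ref{lem:ctrl} is therefore $o(T/\del^{2})$.

If the start is fixed at $x_{0}\neq x_{*}$, let $t_{*}=h\lceil1/(\mu h)\rceil\sim1/\mu$. Use the constant drift $(F(x_{*})-F(x_{0}))/t_{*}$ on $[0,t_{*})$, and the drift above afterwards. The first phase adds $O(\mu)=o(T/\del^{2})$ to the entropy, to $\mci$ and to $\mcq$, and adds nothing to $\mcd$. In this phase $\sqrt h\,v=O(\ep)$. At time $t_{*}$ the rescaled position is centered Gaussian with variance $t_{*}/\del^{2}\le2$, so \eqref{erg} applies as before.
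\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:pfgen}

Take $x_{*}=x_{0}$, or $x_{*}=0$ in the stationary case. The map
\[
u\mapsto\big(\p_{x}^{k}\log S(x_{*},\al_{0}+\ep u)\big)_{k=1}^{p-1}
\]
is continuous from the unit sphere of $\R^{p}$ to $\R^{p-1}$. By the Borsuk--Ulam theorem, it takes the same value at two antipodal points $\pm u$. For $p=1$, simply take $u=1$. Put
\[
\al_{\pm}=\al_{0}\pm\ep u,\qquad\tau_{-}=1,\qquad\tau_{+}=S(x_{*},\al_{-})/S(x_{*},\al_{+}).
\]
Both points lie in $N_{n}(K\ep)$ for a fixed $K$. Since $|\al_{+}-\al_{-}|=2\ep$, we have $\mcr_{n}(r;K)\ge\rho/2$.

Use the minus pair as the reference pair. Then $\phi_{-}=0$, while $\phi_{+}$ has order at least $p$ at $x_{*}$. Hence $V(x)\le C\mu^{2}\min(1,|x-x_{*}|^{2p})$. If $\mu\le1$, Lemma \ref{lem:low}(1) gives $-\log\rho\le Cr^{2}$. If $\mu>1$, use Lemma \ref{lem:low}(2) with any fixed admissible $f$ and $\del=\mu^{-1/(p+1)}$, noting that $h/\del^{2}\le\ep^{2}$. This gives
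\[
-\log\rho\le CT/\del^{2}=C(T^{p}r^{2})^{1/(p+1)}.
\]
Thus $\mcr_{n}(r_{n};K)\ge e^{-C\Psi_{p}(r_{n})}$ for large $n$, with $C$ independent of the sequence $(r_{n})$.

If the uniform assertion failed for this $C$, there would be violations at some $n_{i}\uparrow\infty$ and $r_{n_{i}}\in[i,\sqrt{n_{i}}/i]$. This contradicts the bound for sequences.\qed

\subsection{Proof of Theorem \ref{thm:main}}

By passing to subsequences, we may assume that $\mu\to\mu_{\infty}\in[0,\infty]$. Proposition \ref{prop:Lambda} gives $I_{n}\asymp\Psi_{m}(r)$, so $I_{n}\to\infty$ and $I_{n}=o(n)$.

\subsubsection{Lower bound}\label{sec:lower}

Fix $\eta>0$. We choose $u=u_{n}$ and $c=c_{n}$, with $|u|=1$ and $|c|\le2g^{*}$, so that the following holds. For every reference parameter $(\al,\tau)\to(\al_{0},1)$, the pairs with parameters $(\al\pm\ep u,\tau e^{\mp\ep c})$ satisfy
\begin{equation}\label{rho}
-\log\rho\le(1+\eta)I_{n}\qquad\text{for large }n.
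\end{equation}
For these pairs, $V=\mu^{2}(u\cdot g-c)^{2}/4$.

If $\mu_{\infty}=0$, let $u$ be an eigenvector for the smallest eigenvalue of $\Gamma$, and let $c$ be the stationary mean of $u\cdot g$ under $\al_{0}$. Then Lemma \ref{lem:low}(1) gives \eqref{rho}.

If $0<\mu_{\infty}<\infty$, let $(u,c)$ attain $\Lambda(\mu_{\infty})$. Apply Lemma \ref{lem:low}(2) with $\del=1$, with $x_{*}$ as in Section \ref{sec:pfgen}, and with a nearly minimizing admissible $f$. Dominated convergence handles the dependence on the reference pair.

If $\mu_{\infty}=\infty$, put $\del=\mu^{-1/(m+1)}$ and take $x_{*},f,u,c$ from Appendix \ref{app:upper}. If $X_{0}$ is fixed, Assumption \ref{A2}(iii) gives $1\le\mu\del^{2}\le\ep/\sqrt h=o(T)$. So Lemma \ref{lem:low}(2) applies, and \eqref{trial} yields \eqref{rho}.

Taking $(\al,\tau)=(\al_{0},1)$ and using $\mcr_{n}(r;K)\ge\rho/2$ proves the lower bound in \eqref{main1}.

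\subsubsection{Reduction of the upper bound}

We next show that, for every reference parameter $(\al,\tau)\to(\al_{0},1)$,
\begin{equation}\label{upper}
\pr(|\aet-\al|\ge\ep)\le e^{-(1-o(1))I_{n}}.
\end{equation}
Let $Y_{j}=(\Delta_{j}X)^{2}/(ha_{j-1}^{2})$. By \eqref{gql}, the function $\hat\phi=(\aet-\al)\cdot g+\log(\tilde h/(\tau h))$ maximizes the concave functional
\[
\mathbb{L}(\phi)=-\frac12\sumj\big(\phi_{j-1}+e^{-\phi_{j-1}}Y_{j}\big)
\]
over a convex subset of $\mcv$ that contains $0$. Hence $t\mapsto\mathbb{L}(t\hat\phi)$ is nondecreasing on $[0,1]$. Put
\[
\mcb=\{\ep(u\cdot g-c):|u|\le1,\ |c|\le2g^{*}\}.
\]
If $|\aet-\al|\ge\ep$, the segment from $0$ to $\hat\phi$ meets $\p\mcb$. So some $\phi\in\p\mcb$ satisfies
\begin{equation}\label{Phi}
\Phi(\phi):=\frac{d}{dt}\mathbb{L}(t\phi)\Big|_{t=1}=\frac12\sumj(\psi_{j-1}Y_{j}-\phi_{j-1})\ge0,\qquad\psi:=\phi e^{-\phi}.
\end{equation}

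For $\phi\in\p\mcb$, write $V=\phi^{2}/(4h)$. This potential dominates one of those in \eqref{Lambda}, because $|\phi|\ge\ep g^{*}$ on the faces $|c|=2g^{*}$. By fact (b) of Section \ref{sec:prelim} when $\mu_{\infty}>0$, and by \eqref{pert} when $\mu_{\infty}=0$, we obtain
\begin{equation}\label{lamlow}
\inf_{\phi\in\p\mcb}T\lambda(V)\ge(1-o(1))I_{n}.
\end{equation}

\subsubsection{Proof of \eqref{upper} when $\mu_{\infty}=0$}

Put $\varrho=h(1+x^{2})$. We first check that, for small $|s|$,
\begin{equation}\label{mgf}
\log\E\big[e^{s(Y_{1}-1)}\,\big|\,X_{0}=x\big]\le s^{2}+C|s|^{3}+C|s|\varrho .
\end{equation}
The variable $N=h^{-1/2}\sup_{t\le h}|\int_{0}^{t}a\,dw|$ is sub-Gaussian, uniformly in $x$. Gronwall's inequality gives $Y_{1}\le C(\varrho+N^{2})$, which proves \eqref{mgf} when $\varrho\ge1$.

When $\varrho<1$, the same bound gives a uniform exponential moment of $Y_{1}$. It\^o's formula gives $\E Y_{1}=1+O(\varrho)$, and Burkholder's inequality gives $\|Y_{1}-w_{h}^{2}/h\|_{L^{2}}=O(\sqrt\varrho)$. Expanding the exponential and using $s^{2}\sqrt\varrho\le|s|^{3}+|s|\varrho$ proves \eqref{mgf}.

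Fix $\eta>0$ and put $\hat g=(1,g)$. Let $\Omega_{n}$ be the event on which $h\sum_{j}X_{t_{j-1}}^{2}\le CT$ and the empirical mean of $\hat g\hat g^{\top}$ is within $\eta$ of $\pi(\hat g\hat g^{\top})$. Here $I_{n}\asymp r^{2}=o(T)$, so Lemma \ref{lem:lln} allows us to discard $\Omega_{n}^{c}$. By \eqref{mgf} with $s=\psi_{j-1}/2$, the variable
\[
\exp\Big\{\Phi(\phi)+\frac14\sumj\phi_{j-1}^{2}-Cn\ep^{3}-C\ep h\sumj(1+X_{t_{j-1}}^{2})\Big\}
\]
has mean at most $1$. With \eqref{pert} and \eqref{lamlow}, this gives, for large $n$,
\begin{equation}\label{gauss}
\E\big[e^{\Phi(\phi)};\Omega_{n}\big]\le e^{-(1-C\eta)I_{n}},\qquad\phi\in\p\mcb .
\end{equation}

Next let $M_{n}=\sum_{j}\hat g_{j-1}(Y_{j}-1)$. Apply \eqref{mgf} with $s$ equal to $\pm\ep$ times a coordinate of $\hat g_{j-1}$. For a large constant $K'$, we get $\pr(|M_{n}|>K'n\ep,\ \Omega_{n})\le e^{-2I_{n}}$.

On the event $|M_{n}|\le K'n\ep$, the gradient of $\Phi$ with respect to the coefficients of $\phi\in\mcb$ is $M_{n}/2+O(\ep\sum_{j}Y_{j})=O(n\ep)$. Cover $\p\mcb$ by a net of mesh $\eta\ep$, whose size does not depend on $n$. Then \eqref{Phi} forces $\Phi\ge-C\eta I_{n}$ at a point of the net. Markov's inequality and \eqref{gauss} prove \eqref{upper}, since $\eta$ is arbitrary.

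\subsubsection{Proof of \eqref{upper} when $\mu_{\infty}>0$}

Now $I_{n}\ge c_{0}T$, so powers of $n$ are negligible. We have $Y_{j}\le CZ_{j}^{2}$. By \eqref{dom}, $\sum_{j}Y_{j}\le Cn$ outside an event of probability at most $e^{-n/2}$. When $\sum_{j}Y_{j}\le Cn$, the function $\Phi$ is $Cn$-Lipschitz on $\mcb$. A net of mesh $1/n$ therefore reduces \eqref{upper} to
\begin{equation}\label{goal}
\sup_{\phi\in\p\mcb}\log\E e^{\Phi(\phi)}\le-(1-o(1))I_{n}.
\end{equation}

Fix $\eta\in(0,1/2)$ and $K'>0$, and put
\[
q=1+\eta,\qquad\tilde U=\min(U+C_{0},K'),\qquad W=\tilde U+V .
\]
The function $\tilde U$ is nonnegative and Lipschitz. In the next two steps, constants may depend on $\eta$ and $K'$. Call a variable $E$ \emph{negligible} if, for every fixed $k>0$, we have $\E^{0}_{x}e^{kE}\le e^{o(T)}$ uniformly in $x$ and $\phi$. Sums of negligible variables are negligible.

\smallskip
\emph{Passage to Gaussian increments.}
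Taylor's formula gives
\[
Y_{j}-Z_{j}^{2}=a'_{j-1}\sqrt h\,Z_{j}^{3}+O(hZ_{j}^{4}),\qquad|Y_{j}-Z_{j}^{2}|\le CZ_{j}^{2}.
\]
Under $\pr^{0}_{x}$, the conditional mean of $e^{s(Y_{j}-Z_{j}^{2})}$ is thus at most $e^{C|s|h}$ for small $|s|$. Since $|\psi|\le C\ep$, the sum $\frac12\sum_{j}\psi_{j-1}(Y_{j}-Z_{j}^{2})$ is negligible.

The difference between $\int_{0}^{T}\tilde U(X_{t})dt$ and $h\sum_{j}\tilde U_{j-1}$ is at most $Ch\sum_{j}\omega_{j}$ in absolute value, and is also negligible. By \eqref{dom} and H\"older's inequality,
\begin{equation}\label{hold}
\E e^{\Phi(\phi)}\le e^{C_{0}T+o(T)}\sup_{x}\mathcal{J}_{x}^{1/q},\qquad
\mathcal{J}_{x}:=\E^{0}_{x}\exp\sumj\Big\{\frac q2(\psi_{j-1}Z_{j}^{2}-\phi_{j-1})-qh\tilde U_{j-1}\Big\}.
\end{equation}

\smallskip
\emph{Change of the sampling times.}
Multiplying the standard normal density by $e^{q\psi z^{2}/2}$ gives $(1-q\psi)^{-1/2}$ times the centered normal density with variance $(1-q\psi)^{-1}$. Define the stopping times
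\[
\sigma_{0}=0,\qquad\sigma_{j}=\sigma_{j-1}+\frac{h}{1-q\psi(X_{\sigma_{j-1}})}.
\]
By the strong Markov property, we obtain the exact identity
\[
\mathcal{J}_{x}=\E^{0}_{x}\exp\sumj\vartheta(X_{\sigma_{j-1}}),\qquad
\vartheta:=-\frac q2\phi-\frac12\log(1-q\psi)-qh\tilde U .
\]
The first two terms of $\vartheta$ add up to $-\frac14(1-\eta^{2})\phi^{2}+O(|\phi|^{3})$. Hence $\vartheta\le-(1-\eta)hW$ for large $n$.

We have $\sigma_{j}-\sigma_{j-1}=h(1+O(\ep))$, so $\sigma_{n}\ge(1-\eta)T$. Let $\bar\omega_{j}$ be the oscillation of $B$ on $[\sigma_{j-1},\sigma_{j}]$. Using $|\phi'|\le C\ep$ and the inequality $(s-t)^{2}\ge(1-\eta)s^{2}-t^{2}/\eta$, we get
\[
hW(X_{\sigma_{j-1}})\ge(1-\eta)^{2}\int_{\sigma_{j-1}}^{\sigma_{j}}W(X_{t})dt-C(\ep^{2}\bar\omega_{j}^{2}+h\bar\omega_{j}).
\]
The sum of the error terms is negligible, because $\bar\omega_{j}/\sqrt h$ is conditionally sub-Gaussian. Since $W\ge0$, a second application of H\"older's inequality gives
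\[
\mathcal{J}_{x}\le e^{o(T)}\bigg(\E^{0}_{x}\exp\Big\{-(1-\eta)^{3}\int_{0}^{(1-\eta)T}W(X_{t})dt\Big\}\bigg)^{1/q}.
\]
Now use \eqref{FK}, the inequality $\mathsf{e}(sW)\ge s\,\mathsf{e}(W)$ for $0<s\le1$, and $1/q\ge1-\eta$. Together with \eqref{hold}, they yield
\begin{equation}\label{key}
\log\E e^{\Phi(\phi)}\le C_{0}T-(1-\eta)^{7}T\,\mathsf{e}(W)+o(T),
\end{equation}
uniformly in $\phi\in\p\mcb$.

\smallskip
\emph{Removal of the truncation.}
If $\mu_{\infty}=\infty$, then $\mathsf{e}(W)\ge\mathsf{e}(V)\ge(1-o(1))\Lambda(\mu)$, by \eqref{semilow} and the uniform convergence of $a$ to $a(\cdot,\al_{0})$. Since $T=o(I_{n})$ in this case, \eqref{goal} follows from \eqref{key}.

If $\mu_{\infty}<\infty$, apply \eqref{IMS} with two functions, where $\chi_{1}=1$ on $[-R,R]$ and $\chi_{1}=0$ outside $[-2R,2R]$. Choose $K'$ so large that $\tilde U=U+C_{0}$ on $[-2R,2R]$. By \eqref{UH},
\[
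\mathsf{e}(W)\ge\min\{C_{0}+\lambda(V),\,c_{0}R^{2}\}-C/R^{2},
\]
with constants independent of $R$ and $K'$. For large $R$, this is at least $C_{0}+\lambda(V)-\eta$. Then \eqref{goal} follows from \eqref{key} and \eqref{lamlow}. This completes the proof of \eqref{upper}.

\subsubsection{Conclusion}

The bound \eqref{upper} holds along every sequence of parameters in $N_{n}(K\ep)$, and hence uniformly. This proves \eqref{main1} and the upper bound in \eqref{main2}.

For the lower bound in \eqref{main2}, fix $s>0$. Apply \eqref{rho} with $(1+s)r$ in place of $r$, and choose the reference parameter so that the minus point is the given $(\al,h')$. The events
\[
|\aet-\al_{-}|\ge\ep\qquad\text{and}\qquad|\aet-\al_{+}|\ge(1+2s)\ep
\]
cover the sample space. Applying \eqref{upper} at the plus point, we get
\[
\pr_{\al,h'}(|\aet-\al|\ge\ep)\ge e^{-(1+\eta)T\Lambda((1+s)\mu)}-e^{-(1-o(1))T\Lambda((1+2s)\mu)}.
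\]
By Proposition \ref{prop:Lambda}, $\inf_{\mu}\Lambda((1+2s)\mu)/\Lambda((1+s)\mu)>1$. The second term is therefore negligible when $\eta$ is small. Finally, $\Lambda((1+s)\mu)\le(1+s)^{2}\Lambda(\mu)$ by definition. Letting $\eta\to0$ and then $s\to0$ finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:ldi}}\label{sec:pfldi}

(1) By Proposition \ref{prop:Lambda}, $T\Lambda(r/\sqrt T)\asymp\Psi_{m}(r)$ uniformly in $r>0$. Theorem \ref{thm:main} and the subsequence argument at the end of Section \ref{sec:pfgen} give all the bounds for $r_{0}\le r\le\ep_{0}\sqrt n$. The upper bound extends to $r<r_{0}$ by increasing $C$. It extends to $r>\ep_{0}\sqrt n$ by monotonicity and by decreasing $c_{0}$, because the probability vanishes for $r>\mathrm{diam}(\Theta)\sqrt n$.

(2) For $1\le r\le\mathrm{diam}(\Theta)\sqrt n$ we have $T\ge c_{0}r^{2(1-\kappa)}$, and so $\Psi_{m}(r)\ge c_{0}r^{\gamma}$. This gives the boundedness. For fixed small $\ep$ we have $\Psi_{m}(\ep\sqrt n)\asymp n^{\gamma/2}$. The lower bounds in (1), with $r=\ep\sqrt n$ and $K\ep\le s$, give both divergence statements.

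(3) For $\al_{n}^{\circ}$, the reduction \eqref{Phi} involves only the functions $\phi=\ep u\cdot g$ with $|u|=1$, which belong to $\p\mcb$. When $\mu_{\infty}<\infty$, the preceding proof therefore gives the bound $e^{-c_{0}r^{2}}$, with $c_{0}$ uniform for $\mu_{\infty}\le1$.

For $\mu_{\infty}\ge1$, use \eqref{key} and the removal of the truncation, together with
\[
\inf_{|u|=1}\mathsf{e}\big(\mu^{2}(u\cdot g)^{2}/4\big)\ge c_{0}\mu^{2/(m^{\circ}+1)}\qquad\text{for large }\mu .
\]
This inequality is trivial if $m^{\circ}=0$. Otherwise it is \eqref{semilow} for the span of $g_{1},\dots,g_{p}$; the proof of \eqref{semilow} does not use that $\mcv$ contains the constants. Since $\lambda(V)\ge\mathsf{e}(V)-C_{0}$ and \eqref{lamlow} holds, we obtain the bound $e^{-c_{0}\Psi_{m^{\circ}}(r_{n})}$, with $c_{0}$ independent of the sequence. The arguments for (1) and (2) now apply.\qed

\appendix

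\section{Asymptotics of the principal eigenvalue}\label{app}

We prove Proposition \ref{prop:Lambda}, using the notation of Section \ref{sec:prelim} for the true pair.

We have $|\lambda(V)-\lambda(V')|\le\|V-V'\|_{\infty}$, and the infimum in \eqref{Lambda} is effectively over a compact set. It is therefore attained, and $\Lambda$ is continuous. Ground states are positive and $u\cdot g-c\not\equiv0$, so $\Lambda$ is positive and strictly increasing. The behavior at $0$ follows from \eqref{pert}.

We next check that $C_{*}>0$. If $P$ is monic of degree $m$, the set $\{|P|\le1\}$ has measure at most $2m$. Every unit vector $f$ satisfies $\|f\|_{\infty}^{2}\le\|f'\|_{2}$, and so
\[
1\le\int P^{2}f^{2}dy+2m\|f'\|_{2}.
\]
Thus $\nu(\mck)>0$. Also, $A$ is bounded below, by periodicity, compactness and the maximality of $m$.

From now on, $\mu\to\infty$ and $\del=\mu^{-1/(m+1)}$. Let $x_{*}$ satisfy $m\in\mck(x_{*})$. By scaling, the expression in \eqref{Cstar} at $x_{*}$ is the infimum of
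\begin{equation}\label{model}
\int\Big(\frac12f'(y)^{2}+\frac14P\big(a(x_{*})y\big)^{2}f(y)^{2}\Big)dy
\end{equation}
over unit vectors $f$ and polynomials $P(z)=\sum_{k\in\mck(x_{*})}P_{k}z^{k}$ with $|P_{m}|=A(x_{*})$. Choose a basis $(\varphi_{k})_{k\in\mck(x_{*})}$ of $\mcv$ such that $\varphi_{k}(x_{*}+z)=z^{k}+O(|z|^{k+1})$.

\subsection{Upper bound}\label{app:upper}

Given $\eta>0$, choose $x_{*}$, $P$ and an admissible $f$ such that \eqref{model} is less than $(1+\eta)C_{*}$. Consider the element $\sum_{k}P_{k}\del^{m-k}\varphi_{k}$ of $\mcv$. The norm of its $g$-coefficient tends to $1$. Dividing by this norm gives a function $\phi_{\del}=u\cdot g-c$ with $|u|=1$, and with $|c|\le2g^{*}$ for small $\del$. Moreover,
\[
\del^{-m}\phi_{\del}(x_{*}+\del z)\to P(z),\qquad|\del^{-m}\phi_{\del}(x_{*}+\del z)|\le C(1+|z|^{m}),
\]
where the convergence is locally uniform. For $V=\mu^{2}\phi_{\del}^{2}/4$ we have $\del^{2}V=(\del^{-m}\phi_{\del})^{2}/4$. Dominated convergence now gives
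\begin{equation}\label{trial}
\lim_{\del\to0}\del^{2}\fq_{U+V}(f_{\del})<(1+\eta)C_{*}.
\end{equation}
The limit is the same when the pair varies and tends to the true one. In particular, $\limsup\del^{2}\Lambda(\mu)\le C_{*}$.

\subsection{Lower bound}

Since $U\ge-C_{0}$, it suffices to prove that
\begin{equation}\label{semilow}
\liminf_{\del\to0}\ \del^{2}\inf_{|u|=1,\ c\in\R}\mathsf{e}\Big(\frac{\mu^{2}}4(u\cdot g-c)^{2}\Big)\ge C_{*}.
\end{equation}
We use the following observation. The functions $s^{-k}\varphi_{k}(x_{*}+s\,\cdot)$ converge to linearly independent monomials as $s\to0$. Hence every locally uniform limit of functions $\phi_{s}(x_{*}+s\,\cdot)$, with $\phi_{s}\in\mcv$ and $s\to0$, lies in the span of $\{z^{k}:k\in\mck(x_{*})\}$.

Take $\phi_{\del}=u_{\del}\cdot g-c_{\del}$ along a sequence that realizes the lower limit $L$ in \eqref{semilow}. By the upper bound, $L$ is finite. Fix $R>0$, and apply \eqref{IMS} to a partition whose supports have length $2R\del$ in the coordinate $F$. We obtain points $x_{\del}$ and functions $f^{\del}\in H_{0}^{1}(-R,R)$ of unit $L^{2}$ norm such that
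\begin{equation}\label{local}
\int\Big(\frac12\big((f^{\del})'\big)^{2}+\frac14\big(\del^{-m}\phi_{\del}(\Xi(x_{\del},\del y))\big)^{2}(f^{\del})^{2}\Big)dy\le L+\frac{C}{R^{2}}+o(1).
\end{equation}
By periodicity, we may take $x_{\del}$ bounded. Along a subsequence, $x_{\del}\to x_{*}$, the vectors $u_{\del}$ converge, and $f^{\del}$ converges to a unit vector $f$, uniformly and weakly in $H^{1}$.

The function $P^{\del}(z)=\del^{-m}\phi_{\del}(x_{\del}+\del z)$ differs from its Taylor polynomial of degree $m$ by $O(\del)$ on compact sets. Since $|f^{\del}|$ is bounded below on some interval, \eqref{local} bounds $P^{\del}$ in $L^{2}$ on an interval. Its Taylor coefficients are therefore bounded, that is,
\begin{equation}\label{jets}
\phi_{\del}^{(k)}(x_{\del})=O(\del^{m-k}),\qquad0\le k\le m .
\end{equation}
Along a further subsequence, $P^{\del}$ converges to a polynomial $P$. By \eqref{jets}, the limit of $\phi_{\del}$ has order $m$ at $x_{*}$. Thus $m\in\mck(x_{*})$, and $P$ has degree $m$ and leading coefficient $\pm A(x_{*})$.

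We claim that a translate of $P$ lies in the span of $\{z^{k}:k\in\mck(x_{*})\}$. If $(x_{\del}-x_{*})/\del$ has a bounded subsequence, this follows from the observation with $s=\del$. Otherwise put $s=|x_{\del}-x_{*}|\gg\del$. By \eqref{jets}, a subsequence of $s^{-m}\phi_{\del}(x_{*}+sz)$ tends to a nonzero multiple of $(z-1)^{m}$ or $(z+1)^{m}$. The observation then forces $\mck(x_{*})=\{0,\dots,m\}$, and the claim holds trivially.

It follows that the value of \eqref{model} for this $f$ and $P$ is at least $C_{*}$. Weak lower semicontinuity in \eqref{local} gives $C_{*}\le L+C/R^{2}$. Letting $R\to\infty$ proves \eqref{semilow}, and with it Proposition \ref{prop:Lambda}.\qed

\end{document}
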